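# Risk-Averse and Pathwise Social Optimality in Uniformly Convex LQG Mean-Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon linear-quadratic-Gaussian (LQG) social optimum problem of Qiu, Huang and Xie. The state, the control and the state-average enter the diffusion of each of $N$ agents, and the weights may be indefinite. We assume that the expected social cost is uniformly convex, with a modulus independent of $N$. The decentralized control of these authors is known to be asymptotically optimal for the expected cost. We prove that it loses only $O(1/N)$ per agent, against all centralized controls, simultaneously for the expectations of all convex nondecreasing 1-Lipschitz functions of the realized social cost. This covers conditional value-at-risk at each fixed level, and no solvability assumption on the consistency system is needed. We also compare realized costs directly. If the state weights are nonnegative and the control weight is uniformly positive, any centralized control saves at most $N^{-1}e^{O(\sqrt{\log N})}$ per agent in each $L^r$, $r<\infty$, and an example attains this order. For indefinite weights, a one-agent constant gives the exact threshold for the ratio of expected savings to expected overruns.

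## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying independent scalar Brownian motions $W_1,W_2,\dots$. In a population of $N$ agents, the state of agent $i$ evolves on $[0,T]$ by

$$dx_i=(Ax_i+Bu_i+Fx^{(N)})dt+(Cx_i+Du_i+\tilde Fx^{(N)})dW_i,\qquad x_i(0)=\xi_0, \tag{1}$$

where $x^{(N)}=\frac1N\sum_i x_i$. The cost that this agent actually pays is the random variable

$$\mathcal C_i(u)=\frac12\Big\{\int_0^T\big(\|x_i-\Gamma x^{(N)}-\eta\|_Q^2+\|u_i\|_R^2\big)dt+\|x_i(T)-\bar\Gamma x^{(N)}(T)-\bar\eta\|_G^2\Big\}. \tag{2}$$

The realized and the expected social costs are

$$\mathcal C(u)=\sum_{i=1}^N\mathcal C_i(u),\qquad \mathcal J^{(N)}_{soc}(u)=\mathbb E\,\mathcal C(u). \tag{3}$$

Three lines of earlier work bear on this model.

- *Expected social cost.* Mean-field social optima go back to Huang, Caines and Malhamé [7]. Qiu, Huang and Xie [12] introduced (1)–(3). Their main theorem assumes uniform convexity and unique solvability of a consistency condition (CC) system. It gives a decentralized control $\tilde u$ with
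$$\tfrac1N\Big(\mathcal J_{soc}^{(N)}(\tilde u)-\inf_u\mathcal J_{soc}^{(N)}(u)\Big)=O(N^{-1/2}).$$
Wang and Zhang [17] obtain the same rate in a related model, and [6] treats input constraints. The best known rate is $O(1/N)$. The closest such result is that of Huang and Yang [8], for indefinite weights and control-dependent diffusion. See also [1] for discrete time and [9] for convex nonlinear costs.

- *Risk aversion.* All these results concern the mean of $\mathcal C$, whose fluctuations are in general of order $\sqrt N$. Combined with Jensen's inequality, even the rate $O(1/N)$ gives only $O(N^{-1/2})$ per agent for a criterion such as conditional value-at-risk (CVaR) [14]. Risk-sensitive mean-field theory, for example [16], fixes one criterion and designs a control for it.

- *Pathwise optimality.* Optimality in probability and almost sure optimality are classical for a single system over a long horizon [4, 11]. We know of no corresponding result for (1)–(3) as $N\to\infty$.

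We strengthen the theorem of [12] in the last two directions, keeping its model and its control. There are three difficulties.

1. For a nonlinear function $\phi$, the problem of minimizing $\mathbb E\phi(\mathcal C(u))$ is not linear-quadratic. It also couples the agents, even when (1) and (2) do not.
2. With indefinite weights, $\mathcal C(u)$ need not be convex or bounded below along a path. One agent can change it by an amount of order $N$.
3. The noise is multiplicative and may degenerate, and the coefficients are only measurable in time. A Gaussian approximation of $\mathcal C(\tilde u)$ with bounded error therefore needs moment comparisons that do not rely on ellipticity.

Our contributions are listed below. Each assumes bounded coefficient matrices and uniform convexity with an $N$-independent modulus, namely (A1)–(A3), and concerns large $N$.

- For every convex nondecreasing 1-Lipschitz $\phi$,
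$$\mathbb E\phi(\mathcal C(\tilde u))-\inf_u\mathbb E\phi(\mathcal C(u))\le L,$$
with $L$ independent of $N$ and $\phi$ (Theorem 5.7). The identity function recovers the theorem of [12], at the rate of [8] and without the CC assumption. The new assertion is the bound for all $\phi$ at once.
- If $Q,G\ge0$ and $R$ is uniformly positive, then $\tilde u$ is almost surely asymptotically optimal against every sequence of centralized controls. For indefinite weights this holds against controls whose individual states stay below $N^{1/2-\epsilon}$ (Theorem 6.1).
- There is a one-agent constant $\vartheta_*\in[0,1)$ with the following property. For $\vartheta>\vartheta_*$, the expected saving of any centralized control is at most $\vartheta$ times its expected overrun, plus $e^{O(\sqrt{\log N})}$. For $\vartheta<\vartheta_*$ no finite remainder suffices (Theorem 6.2).

Section 2 states the problems. Section 3 draws the consequences of convexity, and Section 4 constructs the control. Sections 5 and 6 prove risk-averse and pathwise optimality. Section 7 gives examples and Section 8 concludes. The auxiliary estimates are proved in two appendices.

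## 2. Problem Formulation

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|z\|_S^2=z^TSz$ for any symmetric $S$. The relation $S\gg0$ means $S(t)\ge\epsilon I$ for some $\epsilon>0$ and almost all $t$. For a family $z=(z_1,\dots,z_N)$, put $|z|^2=\sum_i|z_i|^2$ and $z^{(N)}=\frac1N\sum_iz_i$. Positive and negative parts are $\xi^\pm\ge0$. The constants $L$ and $N_0$ depend only on the data of the model, and $L_r$ may also depend on $r$. None of them depends on $N$ or on a control.

The set $\mathcal U_c$ of centralized controls consists of all $u=(u_1,\dots,u_N)$, with $u_i$ valued in $\mathbb R^m$, that are progressively measurable for the augmented filtration $(\mathcal F_t)$ of $W_1,\dots,W_N$ and satisfy $\mathbb E\int_0^T|u|^2dt<\infty$. A control is *decentralized* if each $u_i$ is adapted to $W_i$, or is a function of $(t,x_i(t))$.

**(A1)** The matrices $A,B,C,D,F,\tilde F$ are deterministic, bounded and measurable in $t$, and $\xi_0\in\mathbb R^n$.

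**(A2)** The matrices $Q,R,\Gamma$ are deterministic, bounded and measurable in $t$, and $\eta\in L^2(0,T;\mathbb R^n)$. The data $G,\bar\Gamma,\bar\eta$ are constant, and $Q,R,G$ are symmetric.

Let $\Phi$ be the set of convex nondecreasing 1-Lipschitz functions on $\mathbb R$.

**Problem 1.** Find one decentralized control $\tilde u$ that nearly minimizes $\mathbb E\phi(\mathcal C(u))$ over $\mathcal U_c$ for every $\phi\in\Phi$.

**Problem 2.** Estimate the realized saving $(\mathcal C(\tilde u)-\mathcal C(u))^+$, uniformly in $u\in\mathcal U_c$.

We shall often use the following consequence of the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities. Suppose that $dz_i=b_idt+c_idW_i$ with $|b|+|c|\le L(|z|+f)$. Then, for $r\ge1$ and stopping times $\tau\le\tau'\le T$,

$$\mathbb E\Big[\sup_{\tau\le t\le\tau'}|z(t)|^{2r}\,\Big|\,\mathcal F_\tau\Big]\le L_r|z(\tau)|^{2r}+L_r\,\mathbb E\Big[\Big(\int_\tau^{\tau'}f^2dt\Big)^r\,\Big|\,\mathcal F_\tau\Big]. \tag{4}$$

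The constant does not depend on the number of components.

## 3. Convexity

Let $\mathcal C^0$ be the realized social cost when $\xi_0,\eta,\bar\eta$ are replaced by zero.

**(A3)** There is $\epsilon_0>0$ such that, for infinitely many $N$, we have $\mathbb E\,\mathcal C^0(k)\ge\epsilon_0\mathbb E\int_0^T|k|^2dt$ for all $k\in\mathcal U_c$.

This is the convexity assumption of [12]. We have made explicit that the modulus does not depend on $N$, which is what the a priori bound on competing controls in [12, Section 6.1] uses. Assumptions (A1)–(A3) are in force from now on.

Put $\hat A=A+F$, $\hat C=C+\tilde F$, $\hat Q=(I-\Gamma)^TQ(I-\Gamma)$ and $\hat G=(I-\bar\Gamma)^TG(I-\bar\Gamma)$.

**Proposition 3.1.** *There are continuous symmetric solutions $P,\Pi$ on $[0,T]$ of*

$$\begin{aligned}\dot P+PA+A^TP+C^TPC+Q&=\Theta_1^T\Sigma\Theta_1,& P(T)&=G,\\ \dot\Pi+\Pi\hat A+\hat A^T\Pi+\hat C^TP\hat C+\hat Q&=\hat\Theta^T\Sigma\hat\Theta,&\Pi(T)&=\hat G,\end{aligned} \tag{5}$$

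*where $\Sigma=R+D^TPD\gg0$, $\Theta_1=-\Sigma^{-1}(B^TP+D^TPC)$ and $\hat\Theta=-\Sigma^{-1}(B^T\Pi+D^TP\hat C)$.*

*Proof.* Let $k_1$ be square integrable and adapted to $W_1$, and let $k_i$ be the same functional of $W_i$. Solve

$$dz_i=(Az_i+Bk_i+F\mathbb Ez_i)dt+(Cz_i+Dk_i+\tilde F\mathbb Ez_i)dW_i,\qquad z_i(0)=0.$$

The $z_i$ are i.i.d., so $\sup_t\mathbb E|z^{(N)}-\mathbb Ez_1|^2=O(1/N)$. By (4), the solution $y$ of (1) with control $k$ and $\xi_0=0$ satisfies $\mathbb E\sup_t|y-z|^2=O(1)$. Divide (A3) by $N$ and pass to the limit. This shows that

$$\frac12\mathbb E\Big\{\int_0^T\big(\|z_1-\mathbb Ez_1\|_Q^2+\|\mathbb Ez_1\|_{\hat Q}^2+\|k_1\|_R^2\big)dt+\|z_1(T)-\mathbb Ez_1(T)\|_G^2+\|\mathbb Ez_1(T)\|_{\hat G}^2\Big\}$$

is at least $\epsilon_0\mathbb E\int_0^T|k_1|^2dt$.

Sun [15] proved that a mean-field LQ functional with deterministic coefficients has this uniform convexity property if and only if its two Riccati equations are solvable on $[0,T]$ with uniformly positive effective control weights. Here these equations are (5), and both weights equal $\Sigma$. ∎

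Let $s$ solve

$$\dot s+(\hat A+B\hat\Theta)^Ts=(I-\Gamma)^TQ\eta,\qquad s(T)=-(I-\bar\Gamma)^TG\bar\eta, \tag{6}$$

and put

$$\mu=\tfrac12\|\xi_0\|^2_{\Pi(0)}+\langle s(0),\xi_0\rangle+\tfrac12\|\bar\eta\|_G^2+\tfrac12\int_0^T\big(\|\eta\|_Q^2-\|B^Ts\|^2_{\Sigma^{-1}}\big)dt.$$

For $u\in\mathcal U_c$ with state $x$, define

$$\begin{aligned}\sigma_i^u&=Cx_i+Du_i+\tilde Fx^{(N)},\qquad p_i^u=P(x_i-x^{(N)})+\Pi x^{(N)}+s,\\ w_i^u&=u_i-\Theta_1(x_i-x^{(N)})-\hat\Theta x^{(N)}+\Sigma^{-1}B^Ts.\end{aligned}$$

The next identity is the usual completion of squares, with the stochastic integral retained.

**Proposition 3.2.** *For every $u\in\mathcal U_c$, almost surely,*

$$\mathcal C(u)=N\mu+\frac12\sum_i\int_0^T\Big(\|w_i^u\|_\Sigma^2+\frac1N\|\sigma_i^u\|^2_{\Pi-P}\Big)dt+\sum_i\int_0^T\langle p_i^u,\sigma_i^u\rangle dW_i. \tag{7}$$

*Proof.* Write $x_i'=x_i-x^{(N)}$ and $u_i'=u_i-u^{(N)}$, and let

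$$V=\tfrac12\sum_i\|x_i'\|_P^2+\tfrac N2\|x^{(N)}\|_\Pi^2+N\langle s,x^{(N)}\rangle.$$

The gradient of $V$ in $x_i$ is $p_i^u$, and its diagonal Hessian blocks are $P+(\Pi-P)/N$. The terminal cost equals $V(T)+\frac N2\|\bar\eta\|_G^2$. We have

$$\sum_i\|\sigma_i^u\|_P^2=\sum_i\|Cx_i'+Du_i'\|_P^2+N\|\hat Cx^{(N)}+Du^{(N)}\|_P^2,$$

and the running cost splits in the same way. By (5) and (6), the running cost plus the drift of $V$ is

$$\begin{aligned}&\tfrac12\sum_i\|u_i'-\Theta_1x_i'\|_\Sigma^2+\tfrac N2\|u^{(N)}-\hat\Theta x^{(N)}+\Sigma^{-1}B^Ts\|_\Sigma^2\\&\qquad+\tfrac1{2N}\sum_i\|\sigma_i^u\|^2_{\Pi-P}+\tfrac N2\big(\|\eta\|_Q^2-\|B^Ts\|^2_{\Sigma^{-1}}\big).\end{aligned}$$

The first two terms add up to $\frac12\sum_i\|w_i^u\|_\Sigma^2$. Itô's formula now gives (7). ∎

## 4. Decentralized control design

Define the deterministic functions $\hat x,\hat u,\Theta_2$ by

$$\dot{\hat x}=\hat A\hat x+B\hat u,\quad \hat x(0)=\xi_0,\qquad \hat u=\hat\Theta\hat x-\Sigma^{-1}B^Ts,\qquad\Theta_2=\hat u-\Theta_1\hat x.$$

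The auxiliary states solve

$$d\alpha_i=(A\alpha_i+B\bar v_i+F\hat x)dt+\sigma_idW_i,\qquad\alpha_i(0)=\xi_0,$$

where $\bar v_i=\Theta_1\alpha_i+\Theta_2$ and $\sigma_i=C\alpha_i+D\bar v_i+\tilde F\hat x$. They are i.i.d. with mean $\hat x$. Put $p_i=P(\alpha_i-\hat x)+\Pi\hat x+s$.

The decentralized control is

$$\tilde u_i=\Theta_1\tilde x_i+\Theta_2, \tag{8}$$

where $\tilde x$ is the resulting solution of (1). Every statement and proof below also applies to the $W_i$-adapted choice $\tilde u_i=\bar v_i$, with $\tilde x$ its state.

**Remark 4.1.** Formula (8) is the control of [12]. Put $q_i=P\sigma_i$. Then (5) and (6) give $R\bar v_i+B^Tp_i+D^Tq_i=0$ and

$$dp_i=-\big[A^Tp_i+C^Tq_i+F^T\mathbb Ep_i+\tilde F^T\mathbb Eq_i+Q(\alpha_i-\hat x)+\hat Q\hat x-(I-\Gamma)^TQ\eta\big]dt+q_idW_i.$$

This is the optimality system of the one-agent problem in which $x^{(N)}$ is replaced by the mean. By uniform convexity it has only one solution. The consistency requirements of [12, Section 5.2] are the same system with $p=y_1+y_2$ and $q=\beta_1$, and the function $\varphi$ there is $(\Pi-P)\hat x+s$. We therefore do not need assumption (A4) of [12].

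## 5. Asymptotic social optimality

**Definition 5.1.** A decentralized control $u^\circ$ has *risk-averse asymptotic social optimality* if

$$\frac1N\sup_{\phi\in\Phi}\Big(\mathbb E\phi(\mathcal C(u^\circ))-\inf_{u\in\mathcal U_c}\mathbb E\phi(\mathcal C(u))\Big)\to0\qquad\text{as }N\to\infty.$$

The definition in [12] uses only the identity function. To handle all of $\Phi$, we construct one Brownian motion that determines $\mathcal C(\tilde u)$ up to a bounded error and gives little weight to any single agent. We then condition the cost of a competing control on this Brownian motion.

### 5.1. Preliminary estimations

Put $\rho_i=1+|\alpha_i|$ and $\delta_i=|\tilde x_i-\alpha_i|+|\tilde x^{(N)}-\hat x|$, and let

$$Z=\sup_t\big(|\delta|+N^{-1/2}|\rho|\big)\ge1,\qquad X=\max_i\sup_t\rho_i,\qquad m_N=\mathbb EX^2\ge1.$$

The definitions give

$$|p_i|+|\sigma_i|\le L\rho_i,\qquad|w_i^{\tilde u}|+|p_i^{\tilde u}-p_i|+|\sigma_i^{\tilde u}-\sigma_i|\le L\delta_i. \tag{9}$$

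**Lemma 5.2.** *For every $r\ge1$,*

$$\|\sup_t\delta_i\|_{L^r}\le L_rN^{-1/2},\qquad\|Z\|_{L^r}\le L_r,\qquad\|X\|_{L^r}\le L_r\sqrt{m_N}.$$

*Moreover, $m_N\le L\,\mathbb E\max_i\rho_i(T)^2$ and $m_N\le Le^{L\sqrt{\log N}}$.*

*Proof.* See Appendix A. ∎

Fix $u\in\mathcal U_c$ with state $x$. Write

$$\begin{gathered}\Delta(u)=\mathcal C(u)-\mathcal C(\tilde u),\qquad k=u-\tilde u,\qquad y=x-\tilde x,\\ w=w^u-w^{\tilde u},\qquad\pi=p^u-p^{\tilde u},\qquad\varsigma=\sigma^u-\sigma^{\tilde u}.\end{gathered}$$

We measure the deviation from $\tilde u$ by

$$\mathcal E_t=\frac12\sum_i\int_0^t\|w_i\|_\Sigma^2dt',\qquad Y_t=\mathcal E_t+\sup_{t'\le t}|y(t')|^2.$$

Since $k_i=w_i+\Theta_1(y_i-y^{(N)})+\hat\Theta y^{(N)}$, the drift and diffusion of $y$ are bounded by $L(|y|+|w|)$. Hence $\Sigma\gg0$ and (4) give

$$|\pi|\le L|y|,\qquad\int_0^t\big(|k|^2+|w|^2+|\pi|^2+|\varsigma|^2\big)dt'\le LY_t,\qquad\mathbb EY_T\le L\,\mathbb E\mathcal E_T<\infty. \tag{10}$$

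**Lemma 5.3.** *There are decompositions*

$$\Delta(u)=\mathcal C^0(k)+\sum_i\int_0^Ta_idW_i+\varepsilon_1,\qquad\mathcal C^0(k)=\mathcal E_T+\sum_i\int_0^Tb_idW_i+\varepsilon_2, \tag{11}$$

*in which the stochastic integrals have integrable suprema and*

$$|a_i|\le L(\rho_i+Z)(|\pi_i|+|\varsigma_i|),\quad b_i=\langle\pi_i,\varsigma_i\rangle,\quad|\varepsilon_1|\le LZ\sqrt{Y_T},\quad|\varepsilon_2|\le LY_T/N. \tag{12}$$

*Consequently,*

$$\mathbb E|\Delta(u)-\mathcal C^0(k)|\le L\sqrt{m_N\,\mathbb E\mathcal E_T},\qquad\text{and}\qquad\mathbb E\mathcal E_T\le2\,\mathbb E\Delta(u)+L\ \text{ for }N\ge N_0. \tag{13}$$

*Proof.* The second identity in (11) is (7) for the homogeneous problem, with $\varepsilon_2=\frac1{2N}\sum_i\int_0^T\|\varsigma_i\|^2_{\Pi-P}dt$. Subtracting (7) for $\tilde u$ from (7) for $u$ gives the first, with

$$a_i=\langle p_i^{\tilde u},\varsigma_i\rangle+\langle\pi_i,\sigma_i^{\tilde u}\rangle,\qquad\varepsilon_1=\sum_i\int_0^T\Big(\langle\Sigma w_i^{\tilde u},w_i\rangle+\tfrac1N\langle(\Pi-P)\sigma_i^{\tilde u},\varsigma_i\rangle\Big)dt.$$

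Now (9) and (10) give (12). The two quadratic variations are at most $L(X+Z)^2Y_T$ and $LY_T^2$. The BDG inequality with exponent one gives the integrability and the first part of (13). Taking expectations in (11), we get

$$\mathbb E\Delta(u)\ge(1-L/N)\,\mathbb E\mathcal E_T-L\sqrt{\mathbb E\mathcal E_T},$$

which gives the second part. ∎

The next lemma shows how $\mathcal E_T$ absorbs martingale terms. Part (b) uses Burkholder's good-$\lambda$ method [3].

**Lemma 5.4.** *Let $M$ be a continuous local martingale with $M_0=0$.*

*(a) Suppose that $\langle M\rangle_T\le KY_T$ for a random variable $K\ge0$. Then, for all $\kappa>0$ and $\lambda,r\ge1$,*

$$\mathbb P\big(|M_T|+\sqrt{KY_T}>\tfrac12\mathcal E_T+\lambda\kappa,\ K\le\kappa\big)\le L_r\lambda^{-r}.$$

*If $R\gg0$, this also holds with $\mathcal E,Y$ replaced by $\mathcal E'_t=\frac12\sum_i\int_0^t\|k_i\|_R^2dt'$ and $Y'_t=\mathcal E'_t+\sup_{t'\le t}|y(t')|^2$.*

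*(b) Suppose that $\langle M\rangle_t\le Y_t^2$ for all $t$. Then, for $0<\theta\le1$,*

$$\mathbb E\big(\theta(|M_T|+Y_T)-\mathcal E_T\big)^+\le L\theta^4\,\mathbb E\mathcal E_T.$$

*Proof.* See Appendix A. ∎

**Lemma 5.5.** *For $r\ge2$, $t\in[0,T]$ and every real polynomial $f$ of degree at most two,*

$$\|f(\alpha_1(t))\|_{L^r}\le L_r\|f(\alpha_1(t))\|_{L^2}.$$

*The constant does not depend on $t$ or $f$.*

*Proof.* See Appendix B. ∎

### 5.2. Asymptotic optimality

Put $h_i=\langle p_i,\sigma_i\rangle$, $\nu(t)=\|h_1(t)\|_{L^2}$ and $\bar\nu^2=\int_0^T\nu^2dt$. The function $\nu$ is bounded. The following coupling is in the spirit of the martingale embeddings of [5].

**Proposition 5.6.** *There is a progressively measurable unit vector $e=(e_1,\dots,e_N)$ with*

$$\max_i|e_i|\le\sqrt2N^{-1/4},\qquad\sum_ie_i^2\rho_i^2\le LZ^2, \tag{14}$$

*for which the Brownian motion $\beta=\sum_i\int e_idW_i$ satisfies*

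$$\|\mathcal C(\tilde u)-\Xi\|_{L^2}\le L,\qquad\text{where}\quad\Xi=N\mu+\sqrt N\int_0^T\nu\,d\beta. \tag{15}$$

*Proof.* Consider (7) for $\tilde u$. By (9), its time integral is at most $LZ^2$ in absolute value, and

$$|\langle p_i^{\tilde u},\sigma_i^{\tilde u}\rangle-h_i|\le L(\rho_i+\delta_i)\delta_i.$$

Lemma 5.2 and the Itô isometry give

$$\Big\|\mathcal C(\tilde u)-N\mu-\sum_i\int_0^Th_idW_i\Big\|_{L^2}\le L. \tag{16}$$

When $\nu(t)>0$, let $g_i=h_i/\nu$. These variables are i.i.d. with $\mathbb Eg_i^2=1$. By Lemma 5.5, each of their moments is bounded uniformly in $t$. Put $K_0=1+\sup_t\mathbb Eg_1^2\rho_1^2$, and let $O_t$ be the event

$$|g|^2\ge N/2,\qquad\sum_ig_i^2\rho_i^2\le K_0N,\qquad\max_i|g_i|\le N^{1/4}.$$

Then $\mathbb P(O_t^c)\le L/N$. This follows from Chebyshev's inequality for the first two conditions, and from eighth moments for the third.

Set $e=g/|g|$ if $\nu(t)>0$ and $O_t$ occurs. Otherwise set $e=N^{-1/2}(1,\dots,1)$. Then (14) holds, and $\beta$ is an $(\mathcal F_t)$-Brownian motion by Lévy's theorem. When $\nu(t)>0$,

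$$|g-\sqrt Ne|\le\big||g|-\sqrt N\big|+2\sqrt N\,\mathbf 1_{O_t^c},\qquad\mathbb E(|g|-\sqrt N)^2\le\frac{\mathbb E(|g|^2-N)^2}N\le L.$$

When $\nu(t)=0$, we have $h(t)=0$ almost surely. Thus $\mathbb E|h-\sqrt N\nu e|^2\le L$ for all $t$, and (15) follows from (16). ∎

The variable $\Xi$ is Gaussian with mean $N\mu$ and variance $N\bar\nu^2$. We can now prove the main theorem.

**Theorem 5.7.** *Under (A1)–(A3) there are $L$ and $N_0$ such that, for all $N\ge N_0$ and all $\phi\in\Phi$,*

$$\mathbb E\phi(\Xi)-L\le\inf_{u\in\mathcal U_c}\mathbb E\phi(\mathcal C(u))\le\mathbb E\phi(\mathcal C(\tilde u))\le\mathbb E\phi(\Xi)+L.$$

*In particular, $\tilde u$ has risk-averse asymptotic social optimality, and*

$$\frac1N\sup_{\phi\in\Phi}\Big(\mathbb E\phi(\mathcal C(\tilde u))-\inf_{u\in\mathcal U_c}\mathbb E\phi(\mathcal C(u))\Big)=O\Big(\frac1N\Big).$$

*Proof.* The upper bound follows from (15). For the lower bound, fix $u\in\mathcal U_c$.

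*Step 1: controls with large expected cost.* Suppose that $\mathbb E\,\mathcal C(u)>N\mu+N$. By Jensen's inequality and the bound $(z-N)^+\le z^2/(4N)$,

$$\mathbb E\phi(\mathcal C(u))\ge\phi(N\mu+N)\ge\mathbb E\phi(\Xi)-\mathbb E(\Xi-N\mu-N)^+\ge\mathbb E\phi(\Xi)-\bar\nu^2/4.$$

We may therefore assume that $\mathbb E\,\mathcal C(u)\le N\mu+N$. Then (13) and (15) give $\mathbb E\mathcal E_T\le LN$.

*Step 2: conditioning on $\beta$.* Let $\mathcal G=\sigma(\beta(t):t\le T)$, and put

$$M^a=\int\langle e,a\rangle d\beta,\qquad M^b=\int\langle e,b\rangle d\beta,\qquad M^\perp=\sum_i\int(a_i+b_i)dW_i-M^a-M^b.$$

The martingale $M^\perp$ has an integrable supremum, and $\langle M^\perp,\beta\rangle=0$. Any bounded $\mathcal G$-measurable variable is the terminal value of a bounded martingale of the form constant $+\int\zeta\,d\beta$. The product of that martingale with $M^\perp$ is a local martingale with integrable supremum, so its mean is zero. Hence $\mathbb E[M_T^\perp|\mathcal G]=0$, and (11) gives

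$$\mathbb E[\Delta(u)|\mathcal G]=\mathbb E[\mathcal E_T+M_T^a+M_T^b+\varepsilon_1+\varepsilon_2\,|\,\mathcal G]. \tag{17}$$

*Step 3: the terms linear in $k$.* By (12), (14) and the Cauchy–Schwarz inequality,

$$|\langle e,a\rangle|\le LZ(|\pi|+|\varsigma|).$$

With $K=LZ^2$ we thus have $\langle M^a\rangle_T\le KY_T$ and $|\varepsilon_1|\le\sqrt{KY_T}$. Apply Lemma 5.4(a) with $\kappa=\lambda$, and use $\mathbb P(K>\lambda)\le L_r\lambda^{-r}$. We obtain

$$\mathbb P\big(|M_T^a|+|\varepsilon_1|-\tfrac12\mathcal E_T>\lambda^2\big)\le L_r\lambda^{-r},\qquad\lambda\ge1.$$

Integrating with $r=3$ gives $\mathbb E(|M_T^a|+|\varepsilon_1|-\frac12\mathcal E_T)^+\le L$.

*Step 4: the terms quadratic in $k$.* By (14), $|\langle e,b\rangle|\le\sqrt2N^{-1/4}|\pi||\varsigma|$. Hence (10) gives $\langle M^b\rangle_t\le LN^{-1/2}Y_t^2$. Apply Lemma 5.4(b) to a constant multiple of $N^{1/4}M^b$, with $\theta=LN^{-1/4}$. For $N\ge N_0$ this yields

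$$\mathbb E\big(|M_T^b|+|\varepsilon_2|-\tfrac12\mathcal E_T\big)^+\le\frac LN\,\mathbb E\mathcal E_T\le L.$$

*Step 5: conclusion.* By Steps 3 and 4, the negative part of (17) has mean at most $L$. Since $\Xi$ is $\mathcal G$-measurable, (15) gives

$$\mathbb E\big(\Xi-\mathbb E[\mathcal C(u)|\mathcal G]\big)^+\le L.$$

The function $\phi$ is convex, nondecreasing and 1-Lipschitz. Therefore

$$\mathbb E\phi(\mathcal C(u))\ge\mathbb E\phi\big(\mathbb E[\mathcal C(u)|\mathcal G]\big)\ge\mathbb E\phi(\Xi)-L.\qquad∎$$

For $\gamma\in(0,1]$ let $\mathrm{CVaR}_\gamma(\xi)=\inf_z\{z+\gamma^{-1}\mathbb E(\xi-z)^+\}$, as in [14]. Let $c_\gamma$ be its value for a standard normal variable.

**Corollary 5.8.** *Under (A1)–(A3) and for $N\ge N_0$, both $\mathrm{CVaR}_\gamma(\mathcal C(\tilde u))$ and $\inf_{u\in\mathcal U_c}\mathrm{CVaR}_\gamma(\mathcal C(u))$ lie within $L/\gamma$ of $N\mu+c_\gamma\bar\nu\sqrt N$.*

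*Proof.* Apply Theorem 5.7 to $\phi=(\cdot-z)^+$ and take the infimum over $z$. ∎

Thus, at a fixed level $\gamma$, a fully informed planner can remove only a bounded part of the risk premium $c_\gamma\bar\nu\sqrt N$.

## 6. Pathwise social optimality

We turn to Problem 2. The *saving* of a control $u$ is $\Delta(u)^-$, and its *overrun* is $\Delta(u)^+$.

### 6.1. Tail estimates

Let $X_u=\max_i\sup_t|x_i(t)|$ be the largest individual state under $u$.

**Theorem 6.1.** *Assume (A1)–(A3). Let $N\ge N_0$, $u\in\mathcal U_c$ and $\lambda,r\ge1$.*

*(i) For every $\ell>0$,*

$$\mathbb P\big(\Delta(u)^->\lambda(m_N+\ell^2),\ X_u\le\ell\big)\le L_r\lambda^{-r}.$$

*(ii) If $Q,G\ge0$ and $R\gg0$, then*

$$\mathbb P\big(\Delta(u)^->\lambda m_N\big)\le L_r\lambda^{-r},\qquad\text{and hence}\qquad\|\Delta(u)^-\|_{L^r}\le L_rm_N.$$

*Proof.* We may assume that $\lambda$ is large.

(i) Let $M=\sum_i\int(a_i+b_i)dW_i$ and $K=L(X+Z+X_u)^2$. Since $\max_i(|y_i|+|\pi_i|)\le L(X+Z+X_u)$, the bounds (10) and (12) give

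$$\langle M\rangle_T\le KY_T,\qquad|\varepsilon_1|\le\sqrt{KY_T},\qquad|\varepsilon_2|\le\tfrac12\mathcal E_T+K.$$

So (11) yields

$$-\Delta(u)\le|M_T|+\sqrt{KY_T}-\tfrac12\mathcal E_T+K.$$

Take $\kappa=\sqrt\lambda(m_N+\ell^2)$. By Lemma 5.2, $\mathbb P(K>\kappa,\,X_u\le\ell)\le L_r\lambda^{-r}$. On $\{K\le\kappa\}$, apply Lemma 5.4(a) with $\sqrt\lambda-1$ in place of $\lambda$. Since $r$ is arbitrary, (i) follows.

(ii) Now $\mathcal C^0(k)\ge\mathcal E_T'$ and $Y_T\le LY_T'$. Let $M=\sum_i\int a_idW_i$ and $K=L(X+Z)^2$. Then $\langle M\rangle_T\le KY_T'$, and the first identity in (11) gives

$$-\Delta(u)\le|M_T|+\sqrt{KY_T'}-\mathcal E_T'.$$

Argue as in (i), with $\kappa=\sqrt\lambda\,m_N$. ∎

The Borel–Cantelli lemma turns these bounds into statements about any sequence $u^N$ of centralized controls. In case (ii), almost surely, $\Delta(u^N)^-=O(N^\epsilon)$ for every $\epsilon>0$. For indefinite weights, $\Delta(u^N)^-/N\to0$ almost surely provided that, for some $\epsilon>0$, almost surely $X_{u^N}\le N^{1/2-\epsilon}$ for all large $N$.

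### 6.2. The threshold for indefinite weights

For $\vartheta\in[0,1]$ let $\psi(z)=\vartheta z^+-z^-$. For a reference control $u^0\in\mathcal U_c$, define

$$\mathcal R_N(u^0;\vartheta)=\sup_{u\in\mathcal U_c}\big\{-\mathbb E\psi\big(\mathcal C(u)-\mathcal C(u^0)\big)\big\}\ge0.$$

Thus $\mathcal R_N(\tilde u;\vartheta)$ is the least remainder for which

$$\mathbb E\Delta(u)^-\le\vartheta\,\mathbb E\Delta(u)^++\mathcal R_N(\tilde u;\vartheta)\qquad\text{for all }u\in\mathcal U_c.$$

The theorem of [12] states that $\mathcal R_N(\tilde u;1)=O(\sqrt N)$. We determine how far the factor $1$ can be lowered.

Consider an isolated agent with a square-integrable $W_1$-adapted control $v$:

$$\begin{gathered}dz=(Az+Bv)dt+(Cz+Dv)dW_1,\qquad z(0)=0,\\ c(v)=\tfrac12\int_0^T(\|z\|_Q^2+\|v\|_R^2)dt+\tfrac12\|z(T)\|_G^2.\end{gathered}$$

Itô's formula and (5) give

$$c(v)=\tfrac12\int_0^T\|v-\Theta_1z\|_\Sigma^2dt+\int_0^T\langle Pz,Cz+Dv\rangle dW_1. \tag{18}$$

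Hence $0<\mathbb E|c(v)|\le L\,\mathbb Ec(v)$ for $v\neq0$, by (4) and the BDG inequality. It follows that

$$\vartheta_*=\sup_{v\ne0}\frac{\mathbb E\,c(v)^-}{\mathbb E\,c(v)^+}\in[0,1).$$

This is a gain–loss ratio in the sense of [2]. It does not involve $N$ or the coupling coefficients.

**Theorem 6.2.** *Assume (A1)–(A3).*

*(i) If $\vartheta_*<\vartheta\le1$ and $N\ge L(\vartheta-\vartheta_*)^{-4}$, then $\mathcal R_N(\tilde u;\vartheta)\le Lm_N/(\vartheta-\vartheta_*)$.*

*(ii) If $0\le\vartheta<\vartheta_*$, then for all large $N$ we have $\mathcal R_N(u^0;\vartheta)=\infty$ for every $u^0\in\mathcal U_c$.*

*(iii) Suppose that $D$ is continuous at $T$ and that $D(T)^TG$ is injective. Then, for $0\le\vartheta<1$, $N\ge N_0$ and every $u^0\in\mathcal U_c$,*

$$\mathcal R_N(u^0;\vartheta)\ge(1-\vartheta)^2(m_N/L-1).$$

*Proof.* The function $\psi$ is superadditive, positively homogeneous and 1-Lipschitz.

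(i) Fix $u$. Let $z_i$ be the state of an isolated agent driven by $W_i$ under the control $v_i=\Theta_1z_i+w_i-w^{(N)}$, and let $c_i$ be its cost. We first show that

$$\mathbb E\Big|\mathcal C^0(k)-\sum_ic_i-\frac N2\int_0^T\|w^{(N)}\|_\Sigma^2dt\Big|\le LN^{-1/4}\,\mathbb E\mathcal E_T. \tag{19}$$

Put $f=|w^{(N)}|+|y^{(N)}|$ and $\chi=\max_i|y_i-z_i|$. By (10) and (4),

$$\mathbb E\int_0^Tf^2dt+\mathbb E\sup_t|y^{(N)}|^2\le\frac LN\,\mathbb E\mathcal E_T,\qquad\mathbb E\sup_t|z|^2\le L\,\mathbb E\mathcal E_T.$$

The coefficients of $y_i-z_i$ are bounded by $L(|y_i-z_i|+f)$. Summing (4) over $i$, we get $\mathbb E\chi(\tau)^4\le LN\,\mathbb E(\int_0^\tau f^2dt)^2$ for every stopping time $\tau\le T$.

We now use Lenglart's inequality [13, Chapter IV, §4]. It says that if $U,V\ge0$ are continuous and adapted, $V$ is increasing, and $\mathbb EU_\tau\le\mathbb EV_\tau$ for all such $\tau$, then $\mathbb E\sup_t\sqrt{U_t}\le3\,\mathbb E\sqrt{V_T}$. It gives

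$$\mathbb E\sup_t\chi^2\le LN^{-1/2}\,\mathbb E\mathcal E_T.$$

By (11) and (18), the random variable in (19) equals

$$\varepsilon_2+\sum_i\int_0^T\big(b_i-\langle Pz_i,Cz_i+Dv_i\rangle\big)dW_i.$$

The $i$th integrand is bounded by $L(\chi+|y^{(N)}|)|\varsigma_i|+L|z_i|(\chi+f)$. The BDG and Cauchy–Schwarz inequalities now prove (19).

Conditionally on the other Brownian motions, $v_i$ is adapted to $W_i$. So $\mathbb Ec_i^-\le\vartheta_*\mathbb Ec_i^+$, and therefore $\mathbb E\psi(c_i)\ge(\vartheta-\vartheta_*)\mathbb Ec_i$. By (18),

$$\sum_i\mathbb Ec_i+\frac N2\,\mathbb E\int_0^T\|w^{(N)}\|_\Sigma^2dt=\mathbb E\mathcal E_T.$$

Superadditivity, (13) and (19) yield

$$\mathbb E\psi(\Delta(u))\ge(\vartheta-\vartheta_*-LN^{-1/4})\,\mathbb E\mathcal E_T-L\sqrt{m_N\,\mathbb E\mathcal E_T}.$$

Minimizing the right side over the value of $\mathbb E\mathcal E_T$ gives (i).

(ii) Let $v$ be a control of the isolated agent, with state $z$, and put $k=(v,0,\dots,0)$. By (4), both $y-(z,0,\dots,0)$ and $\sqrt Ny^{(N)}$ have suprema of order $N^{-1/2}$ in $L^2$. Hence

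$$\mathcal C^0(v,0,\dots,0)\to c(v)\quad\text{in }L^1. \tag{20}$$

Choose $v$ with $\mathbb E\psi(c(v))<0$. Then $\mathbb E\psi(\mathcal C^0(k))<0$ for large $N$. For such $N$ and any $u^0$, the variables $\lambda^{-2}(\mathcal C(u^0+\lambda k)-\mathcal C(u^0))$ tend to $\mathcal C^0(k)$ in $L^1$ as $\lambda\to\infty$. This proves (ii).

(iii) Write $\mathcal R=\mathcal R_N(u^0;\vartheta)$, and let $x^0$ be the state under $u^0$. Put $\omega(t)=\max_i|D(T)^Tp_i^{u^0}(t)|$. For small $\epsilon>0$, let $j$ be the first index attaining this maximum at time $T-\epsilon$. For $\theta>0$ set

$$k_j=\theta\epsilon^{-1/2}D(T)^Tp_j^{u^0}(T-\epsilon)\,\mathbf 1_{[T-\epsilon,T]},\qquad k_i=0\quad(i\ne j).$$

The variable $\zeta=\epsilon^{-1/2}(W_j(T)-W_j(T-\epsilon))$ is standard normal and independent of $\mathcal F_{T-\epsilon}$.

Keep $N$ fixed and let $\epsilon\to0$. The state variation caused by $k$ vanishes before $T-\epsilon$, and its supremum stays bounded in $L^2$. Up to $o(1)$ in $L^2$, its terminal value is $\theta D(T)D(T)^Tp_j^{u^0}(T-\epsilon)\zeta$ in component $j$ and zero elsewhere. The first variation of the running cost tends to zero in $L^1$ by the Cauchy–Schwarz inequality. The gradient of the terminal cost is $p^{u^0}(T)$. Therefore

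$$\mathcal C(u^0+k)-\mathcal C(u^0)=\theta\,\omega(T-\epsilon)^2\zeta+\mathcal C^0(k)+o(1)\quad\text{in }L^1.$$

Also $\mathbb E|\mathcal C^0(k)|\le L\theta^2\,\mathbb E\omega(T-\epsilon)^2$. It follows that

$$\mathcal R\ge\Big(\frac{(1-\vartheta)\theta}{\sqrt{2\pi}}-L\theta^2\Big)\mathbb E\omega(T)^2.$$

Optimizing over $\theta$ gives $\mathbb E\omega(T)^2\le L(1-\vartheta)^{-2}\mathcal R$.

At time $T$, the deviation of $p_i^{u^0}$ from its average is $G(x_i^0-x^{0,(N)})$. By injectivity,

$$\max_i|x_i^0(T)-x^{0,(N)}(T)|\le L\omega(T).$$

Taking $u=\tilde u$ in the definition of $\mathcal R$ shows that $\mathbb E\Delta(u^0)\le\mathcal R$. So (10), (13) and Lemma 5.2 give $\mathbb E|x^0(T)-\alpha(T)|^2\le L(1+\mathcal R)$. Together with $\mathbb E|\alpha^{(N)}(T)|^2\le L$, these bounds imply

$$m_N\le L\,\mathbb E\max_i\rho_i(T)^2\le L\big(1+(1-\vartheta)^{-2}\mathcal R\big).\qquad∎$$

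**Corollary 6.3.** *Under (A1)–(A3), the following are equivalent.*

*(a) $\vartheta_*=0$.*

*(b) $\Delta(u^N)^-/N\to0$ in probability for every sequence of centralized controls with $\sup_N\mathcal J_{soc}^{(N)}(u^N)/N<\infty$.*

*Both hold if $Q,R,G\ge0$. Both fail if $R$ has a negative eigenvalue on a set of times of positive measure.*

*Proof.* Assume (a). For each $\vartheta\in(0,1)$ and large $N$, Theorem 6.2(i) gives

$$(1-\vartheta)\,\mathbb E\Delta(u^N)^-\le\vartheta\,\mathbb E\Delta(u^N)+Lm_N/\vartheta.$$

Divide by $N$, let $N\to\infty$, and then let $\vartheta\to0$. This proves (b).

If (a) fails, choose $v$ with $\mathbb P(c(v)<0)>0$, and let $u^N=\tilde u+\sqrt N(v,0,\dots,0)$. By (13) and (20), $\Delta(u^N)/N\to c(v)$ in $L^1$. So (b) fails.

Nonnegative weights give $c(v)\ge0$, and hence (a). For the last assertion, choose a Lebesgue point $t_0<T$ of $(R,D)$ and a vector $v_0$ with $\|v_0\|^2_{R(t_0)}=-4$. Let $v=\epsilon^{-1/2}v_0\mathbf 1_{[t_0,t_0+\epsilon]}$. As $\epsilon\to0$, the cost up to time $t_0+\epsilon$ tends to $-2$ in $L^1$, and $z(t_0+\epsilon)$ converges in law to a centered Gaussian vector.

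Fix a small $\theta>0$, and then a small $\epsilon$. With positive probability, the cost up to $t_0+\epsilon$ is below $-1$ and $|z(t_0+\epsilon)|<\theta$. On this event the remaining cost has conditional mean at most $L\theta^2<1$. Hence $\mathbb P(c(v)<0)>0$. ∎

**Remark 6.4.** Convexity of $\phi$ cannot be dropped from Theorem 5.7. If $\vartheta_*>0$, the scaling in the proof of Theorem 6.2(ii) gives $\inf_u\mathbb E\min\{\mathcal C(u),0\}=-\infty$ for large $N$. If $Q,G\ge0$ and $R\gg0$, then Theorem 6.1(ii) covers every nondecreasing 1-Lipschitz $\phi$, with loss at most $Lm_N/N$ per agent.

## 7. Two examples

In both examples $T=1$, and all data not mentioned are zero.

**Example 7.1 (the order in Theorem 5.7).** Let $n=2$, $m=1$ and $x_i=(z_i,1)^T$, where $dz_i=(1+u_i)dW_i$ and $z_i(0)=0$. Take $R=1$ and $G=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then

$$\mathcal C(u)=\sum_i\Big(\tfrac12\int_0^1u_i^2dt+z_i(1)\Big),\qquad\mathcal C^0(k)=\tfrac12\int_0^1|k|^2dt.$$

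So (A3) holds, and $\tilde u=0$ minimizes the expected cost exactly. Its CVaR is $c_\gamma\sqrt N$.

For $\gamma<1$ and $N\ge c_\gamma^2$, take $u_i=-c_\gamma/\sqrt N$. The cost is then Gaussian with mean $c_\gamma^2/2$ and standard deviation $\sqrt N-c_\gamma$. Its CVaR is $c_\gamma\sqrt N-c_\gamma^2/2$. Thus $O(1/N)$ in Theorem 5.7 cannot be replaced by $o(1/N)$, even when the loss in expectation is zero.

**Example 7.2 (the order in Section 6).** Let $n=m=1$, $A=-1$, $C=2$ and $D=R=G=\xi_0=1$. Then $P=\Pi=1$, $\Theta_1=-1$ and $\alpha_i(1)^2=e^{2W_i(1)-3}$. For $r\ge1$,

$$e^{2\,\mathbb E\max_iW_i(1)}\le\mathbb E\max_ie^{2W_i(1)}\le N^{1/r}e^{2r}.$$

Since $\mathbb E\max_iW_i(1)\sim\sqrt{2\log N}$, optimizing over $r$ and using Lemma 5.2 gives

$$m_N=\exp\big((2\sqrt2+o(1))\sqrt{\log N}\big).$$

By Theorems 6.1(ii) and 6.2(iii), the largest expected saving against $\tilde u$ is of exact order $m_N$. No reference control, even a centralized one, achieves a smaller order.

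## 8. Conclusion

Under (A1)–(A3), the decentralized control of [12] is optimal up to $O(1/N)$ per agent for all convex nondecreasing 1-Lipschitz criteria at once. Direct comparison of realized costs is governed by the size $m_N$ of the largest squared individual state and by the one-agent ratio $\vartheta_*$. We have not determined what happens at $\vartheta=\vartheta_*$, except when $Q,G\ge0$ and $R\gg0$. The lower bound of order $m_N$ is proved only under the hypotheses of Theorem 6.2(iii).

## Appendix A. Proofs of Lemmas 5.2 and 5.4

*Proof of Lemma 5.2.* By (4), $\sup_t\rho_i$ has moments of all orders. The process $\alpha^{(N)}-\hat x$ has drift $(A+B\Theta_1)(\alpha^{(N)}-\hat x)$ and martingale part $\frac1N\sum_i\int\sigma_idW_i$. Its supremum therefore has $L^r$ norm at most $L_rN^{-1/2}$.

The coefficients of $\tilde x_i-\alpha_i$ are bounded by $L\delta_i$, and

$$\sqrt N|\tilde x^{(N)}-\hat x|\le|\tilde x-\alpha|+\sqrt N|\alpha^{(N)}-\hat x|.$$

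Applying (4) to the whole vector $\tilde x-\alpha$ shows that the supremum of the right side is bounded in $L^r$. Applying (4) to one component then gives the bound on $\delta_i$. Minkowski's inequality gives the bound on $Z$.

Next let $S=\sup_t\rho_1$ and $\ell=2\sqrt{m_N}>\rho_1(0)$. Since $\mathbb P(X\ge\ell)\le1/4$, independence gives $N\,\mathbb P(S\ge\ell)\le1$. Apply (4) from the first time that $\rho_1$ reaches $\ell$. This gives $\mathbb E[S^r;S\ge\ell]\le L_r\ell^r\,\mathbb P(S\ge\ell)$, and so

$$\mathbb EX^r\le\ell^r+N\,\mathbb E[S^r;S\ge\ell]\le L_r\ell^r.$$

Let $\Psi$ be the fundamental matrix of $A+B\Theta_1$. Each $\Psi^{-1}(\alpha_i-\hat x)$ is a martingale, so the maximum of their norms is a submartingale. Doob's inequality gives $m_N\le L\,\mathbb E\max_i\rho_i(T)^2$.

Finally, Itô's formula gives $\mathbb E(1+|\alpha_1(T)|^2)^r\le e^{Lr^2}$ for $r\ge1$. Thus $m_N\le LN^{1/r}e^{Lr}$. Take $r=1+\sqrt{\log N}$. ∎

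*Proof of Lemma 5.4.* For $\ell>0$ let $\tau_\ell=\inf\{t:\mathcal E_t>\ell\}\wedge T$.

(a) By (4), $\mathbb EY_{\tau_\ell}^r\le L_r\ell^r$. Hence

$$\mathbb P(\mathcal E_T\le\ell,\ Y_T>\varrho\ell)\le L_r\varrho^{-r},\qquad\varrho\ge1. \tag{21}$$

We may assume that $\lambda\ge64^2$. For $j\ge0$ put $\ell_j=2^j\lambda\kappa$ and $\varrho_j=(2^j\lambda)^{1/2}$. On the event to be estimated, let $j$ be the least index with $\mathcal E_T\le\ell_j$. Then $\frac12\mathcal E_T+\lambda\kappa\ge\ell_j/4$.

If also $Y_T\le\varrho_j\ell_j$, then $KY_T\le\ell_j^2/\varrho_j\le(\ell_j/8)^2$. Consequently $|M_T|>\ell_j/8$ and $\langle M\rangle_T\le\ell_j^2/\varrho_j$. By the exponential martingale inequality, these two inequalities hold together with probability at most $2e^{-\varrho_j/128}$. Using (21) for the remaining case, the total probability is at most

$$\sum_{j\ge0}\big(L_{2r}\varrho_j^{-2r}+2e^{-\varrho_j/128}\big)\le L_r\lambda^{-r}.$$

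If $R\gg0$, then (4) with $f=|k|$ gives (21) for $\mathcal E',Y'$, and the rest is unchanged.

(b) Let $H_t=Y_t+\sup_{t'\le t}|M_{t'}|$. The BDG inequality and (10) give $\mathbb EH_T\le L\,\mathbb E\mathcal E_T$.

Let $\tau=\inf\{t:H_t\ge\ell\}\wedge T$. Then $\tau\le\tau_\ell$, $H_\tau\le\ell$ and $\{H_T\ge\ell\}\in\mathcal F_\tau$. By (4), $\mathbb E[Y_{\tau_\ell}^4|\mathcal F_\tau]\le L\ell^4$. Since $\langle M\rangle_{\tau_\ell}\le Y_{\tau_\ell}^2$, the conditional BDG inequality gives $\mathbb E[H_{\tau_\ell}^4|\mathcal F_\tau]\le L\ell^4$.

On $\{\mathcal E_T\le\ell\}$ we have $\tau_\ell=T$. Markov's inequality therefore yields

$$\mathbb P(\mathcal E_T\le\ell<\theta H_T)\le L\theta^4\,\mathbb P(H_T\ge\ell).$$

Integrating over $\ell>0$ gives $\mathbb E(\theta H_T-\mathcal E_T)^+\le L\theta^4\,\mathbb EH_T$, which proves (b). ∎

## Appendix B. Proof of Lemma 5.5

The vector of monomials in $\alpha_1$ of degree at most two solves a homogeneous linear equation with bounded deterministic coefficients. Remove its drift with the corresponding fundamental matrix. We can then write $f(\alpha_1(t))=\langle l,\zeta(t)\rangle$ for some $l\in\mathbb R^d$, where

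$$d\zeta=H\zeta\,dW_1.$$

Here $H$ is bounded and deterministic, $\zeta(0)$ is deterministic, and $d$ depends only on $n$.

Define the order-preserving map $(\mathcal TV)(t)=\int_0^tHVH^Tdt'$ on symmetric matrix functions. Put $S^\circ=\zeta(0)\zeta(0)^T$ and $S=\sum_{k\ge0}\mathcal T^kS^\circ$, so that $S=\mathbb E\zeta\zeta^T$. By Picard iteration, the component of $\langle l,\zeta(t)\rangle$ in the $k$th Wiener chaos has second moment $l^T(\mathcal T^kS^\circ)(t)\,l$.

On the $k$th chaos, the $L^r$ norm is at most $(r-1)^{k/2}$ times the $L^2$ norm. This is Nelson's hypercontractivity theorem [10, Chapter 5]. It therefore suffices to prove that, for every $\epsilon\in(0,1)$,

$$\mathcal T^kS^\circ\le L_\epsilon\,\epsilon^kS\qquad\text{for all }k\ge0. \tag{22}$$

The lemma then follows by taking $\epsilon=1/(4r)$ and summing over $k$. We prove (22) for an arbitrary positive definite $S^\circ$, with a constant independent of $S^\circ$. The semidefinite case follows by continuity.

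We have $\dot S=HSH^T\ge0$. So the eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ of $S$ are Lipschitz and nondecreasing in $t$. For $a>0$ define

$$U_a=aS(S+aI)^{-1},\qquad S_j=U_{\lambda_j}\ (1\le j\le d),\qquad S_{d+1}=0.$$

On an eigenvector of $S$ with eigenvalue $\lambda$, the matrix $U_a$ acts by a number between $\frac12\min(a,\lambda)$ and $\min(a,\lambda)$. Hence, for $\theta\in(0,1)$,

$$S_j\le S,\qquad S_j\le\lambda_jI,\qquad S\le2S_1,\qquad U_{\theta\lambda_j}\le2\theta S_j+2S_{j+1}. \tag{23}$$

For the last inequality, treat the eigenvalues $\lambda\ge\lambda_j$ and $\lambda\le\lambda_{j+1}$ separately.

Fix $j$, and put $a=\theta\lambda_j$ and $J=a(S+aI)^{-1}$. Almost everywhere in $t$,

$$\tfrac d{dt}U_a=J\dot SJ+\dot a(I-J)^2\ge J\dot SJ\ge0,\qquad(I-J)^2\le S/(4a).$$

The nonnegative matrix $V=HS_jH^T$ satisfies both $V\le\dot S$ and $V\le L\lambda_jI$. Therefore

$$V\le2JVJ+2(I-J)V(I-J)\le2\tfrac d{dt}U_a+L\theta^{-1}S.$$

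Multiply by $e^{bt}$, where $b>0$, and integrate. Since $U_a$ and $S$ are nondecreasing, (23) gives

$$\mathcal T(e^{b\,\cdot}S_j)\le e^{bt}\Big(4\theta S_j+4S_{j+1}+\frac L{\theta b}S_1\Big).$$

The function $\Lambda=e^{bt}\sum_{j=1}^d\theta^{1-j}S_j$ thus satisfies

$$\mathcal T\Lambda\le\big(8\theta+Ld\,\theta^{-d}/b\big)\Lambda.$$

Choose $\theta=\epsilon/16$, and then $b$ so large that $\mathcal T\Lambda\le\epsilon\Lambda$. By (23), $S^\circ\le S\le2\Lambda\le L_\epsilon S$. Hence $\mathcal T^kS^\circ\le2\epsilon^k\Lambda\le L_\epsilon\epsilon^kS$, which is (22). ∎
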